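\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\jp}[1]{\langle #1\rangle}
\newcommand{\w}{\omega}
\newcommand{\eps}{\varepsilon}

\title{Hyper-$V$ uniformly ergodic data augmentation\\ for every convex Lipschitz loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The P\'olya--Gamma and Kolmogorov--Gamma Gibbs samplers have a Gaussian conditional for the parameter and converge uniformly in the starting point. Each rests on a special integral identity. We show that no special identity is needed. For a Gaussian prior and any convex Lipschitz negative log-likelihood, in any dimension and without smoothness, we construct an exact conditionally Gaussian Gibbs sampler that is hyper-$V$ uniformly ergodic for quadratic $V$ after a fixed number of steps. Its mixing time from the worst start is polynomial in the dimension and in the Lipschitz constant, measured in the norm of the prior. Within this class we determine exactly when some conditionally Gaussian sampler satisfies a one-step uniform drift condition, or a one-step global minorization. Both happen if and only if a radial second difference of the loss is bounded. For an exponential family with bounded statistic $T$, the criterion reads $\Var_\theta(\theta\cdot T)=O(|\theta|)$. Under it we obtain a sampler for regression whose rate depends only on the top eigenvalue of the prior-scaled design. All bounds count iterations; the cost of the latent update is not analyzed.
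\end{abstract}

\section{Introduction}

A uniformly ergodic Markov chain has a burn-in time that is valid for every starting point. Few samplers on unbounded spaces have this property. Two that do are the P\'olya--Gamma sampler for logistic regression \cite{PSW,CH} and the Kolmogorov--Gamma sampler for continuous proportions \cite{LDOD}. Brown and Khare \cite{BK} explained both through the \emph{uniform drift condition} $\sup_x PV(x)<\infty$. Together with a local minorization, it gives \emph{hyper-$V$ uniform ergodicity}: beyond a fixed lag, the bias of every function dominated by $1+V$ decays geometrically, uniformly in the start. They also showed that the property can be read from an augmented posterior whose parameter is conditionally Gaussian with bounded conditional mean.

That criterion applies only after someone has found the augmentation, and augmentations have been found one class at a time. Gaussian scale mixtures correspond to completely monotone functions \cite{AM,GWO}, and variance--mean mixtures cover several asymmetric scalar losses \cite{PS}. For vector predictors, the usual approaches update one coordinate at a time \cite{HH,PSW}, change the model \cite{LJA}, or accept a bias \cite{VPD}. Classifications of uniform ergodicity, such as \cite{PR} and the recent sufficient conditions of \cite{dlCH}, also start from a given augmentation. This leaves open a question about the posterior itself: \emph{which posteriors have an exact, conditionally Gaussian Gibbs sampler that converges uniformly in the start?}

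In this work we answer the question for Gaussian priors and convex Lipschitz losses, the class containing both samplers above. \emph{Every} such posterior has one. The sampler is hyper-$V$ uniformly ergodic for $V(x)=|x|^2$, and its worst-case mixing time is polynomial (Theorem~\ref{thm:main}). The loss need not be smooth, symmetric, or a sum of scalar terms. Some growth restriction is unavoidable. A Gaussian mixture is bounded below by $\exp\{-c(1+|x|^2)\}$ for some $c$, so a Poisson regression posterior, for example, has no Gaussian augmentation at all.

Our sampler always satisfies a uniform drift condition after two steps, with $V$ a small power of the norm. For the same class of losses $U$, we show that one step can be achieved by some conditionally Gaussian sampler if and only if
\begin{equation}\label{eq:R}
\sup_{x\ne0}\Big\{U\Big(x+\frac{x}{\sqrt{|x|}}\Big)+U\Big(x-\frac{x}{\sqrt{|x|}}\Big)-2U(x)\Big\}<\infty .
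\end{equation}
The same condition characterizes a one-step global minorization (Theorem~\ref{thm:iff}). Brown and Khare \cite[Section 6]{BK} ask, in effect, whether global minorization can be recognized from the invariant distribution. For our class, \eqref{eq:R} settles whether any Gaussian augmentation attains it.

We then turn to regression in an exponential family with bounded sufficient statistic. When the family satisfies \eqref{eq:R}, a single augmentation works for all designs, data and Gaussian priors. It satisfies the one-step drift condition with quadratic $V$ and mixes from every start in $O(1+\Lambda)$ steps up to a logarithm, where $\Lambda$ is the top eigenvalue of the prior-scaled design (Theorem~\ref{thm:glm}). Bounds of this order were obtained for the probit and logit samplers, from warm or specified starts, in \cite{LZ,AZ}. Our theorems concern new samplers, and they bound the number of iterations. We make no claim about the cost of drawing the latent variables.

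Section~\ref{sec:main} proves the general theorem, and Section~\ref{sec:iff} proves the one-step criterion. Section~\ref{sec:glm} treats exponential families. Section~\ref{sec:ex} gives examples, including a family for which two steps are necessary, and Section~\ref{sec:end} lists open questions.

\section{General result on uniformly ergodic data augmentation}\label{sec:main}

After an affine change of variables, a nondegenerate Gaussian prior is $N(0,I_p)$. We therefore consider the posterior $\Pi$ on $\R^p$ with density
\begin{equation}\label{eq:post}
\pi(x)\propto e^{-|x|^2/2}L(x),\qquad L=e^{-U},\qquad U\text{ convex and $G$-Lipschitz},\quad G\ge1 .
\end{equation}
A \emph{Gaussian representation} of a positive function $L$ is an identity
\begin{equation}\label{eq:rep}
L(x)=\int_\Omega \exp\Big(\kappa(\w)\cdot x-\tfrac12x^\top F(\w)x\Big)\mu(d\w)\qquad\text{for all }x,
\end{equation}
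where $\mu$ is a positive measure and $F(\w)\succeq0$. Let $Q_x$ be the probability measure on $\Omega$ whose $\mu$-density is the integrand divided by $L(x)$. The associated two-variable Gibbs sampler moves from $x$ by drawing $\w\sim Q_x$ and then
\[
X_1\sim N(m,\Sigma),\qquad \Sigma=(I+F(\w))^{-1},\quad m=\Sigma\kappa(\w).
\]
This is the form studied in \cite[Section 5]{BK}. As for any two-variable Gibbs sampler, the marginal kernel $P$ is reversible for $\Pi$ and positive semidefinite on $L^2(\Pi)$. For a signed measure $\eta$, write $\|\eta\|_{1+V}=\sup_{|\psi|\le1+V}|\int\psi\,d\eta|$.

\begin{theorem}[Existence for every convex Lipschitz loss]\label{thm:main}
There are absolute constants $\eps>0$ and $c,k\in\mathbb N$ with the following property. For every posterior \eqref{eq:post}, the function $L$ has a Gaussian representation whose sampler satisfies, with $K=(2pG)^c$ and $V(x)=|x|^2$,
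\begin{equation}\label{eq:drifts}
\sup_x\int|y|^\eps P^2(x,dy)\le K,\qquad \sup_xP^kV(x)\le K .
\end{equation}
Moreover, for all $x\in\R^p$ and all integers $t\ge0$,
\[
\|P^t(x,\cdot)-\Pi\|_{\TV}\le2^{-\lfloor t/K\rfloor},\qquad
\|P^{t+k}(x,\cdot)-\Pi\|_{1+V}\le2(1+K)\,2^{-\lfloor t/K\rfloor}.
\]
\end{theorem}

The next state is close to $(I+F)^{-1}Fx$. To return from a distant $x$ in one step, $F$ should be of order $1/|x|$ along the ray through $x$. We first draw a latent point that locates this ray, and then decompose the likelihood into Gaussians elongated along it. The elongation is limited by the curvature of $U$ near $x$ on the ray. A convex Lipschitz function has finite total curvature on every line, so one randomized step is likely to reach a point where full elongation is possible.

In this section $c$ denotes absolute constants and $C$ denotes numbers in $[1,(2pG)^c]$. Both may change from line to line.

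\subsection{A norm adapted to rays}

Let $\jp{x}=(1+|x|^2)^{1/2}$ and $e_x=x/|x|$, with $e_0$ a fixed unit vector. Define
\[
A(x)=I+\frac{xx^\top}{1+\jp x},\qquad |v|_x^2=v^\top A(x)^{-1}v,\qquad q(x,s)=\big(1+|s-x|_x^2\big)^{1/2}.
\]
The matrix $A(x)$ has eigenvalue $\jp x$ on $e_x$ and eigenvalue $1$ on $e_x^\perp$. The latent point $s$ will have the multivariate Student density
\[
w(s\mid x)=c_p\,\jp x^{-1/2}q(x,s)^{-(p+14)},
\]
where the normalizing constant $c_p$ does not depend on $x$. Part (a) below says that the norms $|\cdot|_x$ are temperate, an idea borrowed from H\"ormander \cite{Hor}.

\begin{lemma}\label{lem:geo}
For all $x,s,v\in\R^p$, with $C$ depending only on $p$:
\begin{enumerate}
\item[(a)] $|v|_x^2\le3q(s,x)^2|v|_s^2$, \ $q(x,s)^2\le3q(s,x)^4$, \ and \ $\jp x\le2q(s,x)\jp s$;
\item[(b)] $|(v\cdot\nabla_x)^jw(s\mid x)|\le C|v|_x^j\,w(s\mid x)$ for $1\le j\le6$;
\item[(c)] $\int q(x,s)^{12}w(s\mid x)\,ds\le C$.
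\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $\rho=|x-s|_s$. Then $|x-s|^2\le\jp s\rho^2$, so $\jp x\le(1+\rho)\jp s$. Using $(s\cdot y)^2\le2(x\cdot y)^2+2|x-s|^2|y|^2$, we get
\[
y^\top A(s)y\le(1+2\rho^2)|y|^2+2(1+\rho)\frac{(x\cdot y)^2}{1+\jp x}\le3(1+\rho^2)\,y^\top A(x)y .
\]
Inverting gives the first claim, and $v=x-s$ gives the second.

(b) Suppose $|v|_x=1$, so that $vv^\top\preceq A(x)$ and $|v|\le\jp x$. Derivatives along $v$ of $\jp x^{-1/2}$ and of $n(x)=1/(1+\jp x)$ are bounded by $c$ times these functions. Also, $nxx^\top$, $nvv^\top$ and $\pm n(xv^\top+vx^\top)$ are all $\preceq2A(x)$. Hence the matrix $A(x)^{-1/2}A(x+uv)A(x)^{-1/2}$ equals $I$ at $u=0$, and its first six derivatives there have operator norm at most $c$. The same is then true of its inverse. The derivatives of $q(x+uv,s)^2$ at $u=0$ are therefore bounded by $cq(x,s)^2$, and the chain rule finishes the proof.

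(c) Substitute $y=A(x)^{-1/2}(s-x)$ and use $\int\jp y^{-p-j}dy=\pi^{p/2}\Gamma(j/2)/\Gamma((p+j)/2)$ for $j=2$ and $j=14$.
\end{proof}

For $u\ge0$ let $\delta(x,u)=U(x+ue_x)+U(x-ue_x)-2U(x)$. Define the \emph{radial roughness}
\[
b(x)=1\vee\sup_{u\ge0}\frac{\delta(x,u)}{G(1+u^2/\jp x)} .
\]
This is a Borel function, and $b(x)^2\le\jp x$ because $\delta(x,u)\le2Gu$. Let $g_x$ be the subgradient of $U$ at $x$ of least norm, and put $\phi_x(v)=U(x+v)-U(x)-g_x\cdot v$.

\begin{lemma}\label{lem:b}
For all $x,s,v\in\R^p$,
\begin{equation}\label{eq:phi}
0\le\phi_x(v)\le2Gb(x)(1+|v|_x^2),
\end{equation}
\begin{equation}\label{eq:stab}
b(s)\le36\,q(x,s)^4\,b(x).
\end{equation}
\end{lemma}

\begin{proof}
Write $v=v_1e_x+v^\perp$ with $v^\perp\perp e_x$. The function $\phi_x$ is nonnegative and $2G$-Lipschitz, and $\phi_x(v_1e_x)\le\delta(x,|v_1|)$. Thus
\[
\phi_x(v)\le Gb(x)(1+v_1^2/\jp x)+G(1+|v^\perp|^2),
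\]
which gives \eqref{eq:phi}. With $v=s-x$, it follows that
\[
\delta(s,u)\le\phi_x(v+ue_s)+\phi_x(v-ue_s)\le4Gb(x)\big(q(x,s)^2+u^2|e_s|_x^2\big).
\]
Lemma~\ref{lem:geo}(a) gives $|e_s|_x^2\le3q(s,x)^2/\jp s\le9q(x,s)^4/\jp s$, and \eqref{eq:stab} follows.
\end{proof}

\subsection{The representation}\label{sec:osc}

We use the Feynman--Kac and Mehler formulas for the harmonic oscillator \cite{Simon}. Let $a\ge1$, let $0\prec\Theta\preceq I$, and put $\bar q(z)^2=1+|\Theta z|^2$. The operator $H=a^2\bar q^{\,2}-\Delta$ has the semigroup
\begin{equation}\label{eq:FK}
e^{-\tau H}h(z)=\E\Big[e^{-a^2\int_0^\tau\bar q(Z_u)^2du}\,h(Z_\tau)\Big]=\int M_\tau(z,y)h(y)\,dy ,
\end{equation}
where $Z$ is Brownian motion with generator $\Delta$ started at $z$. For fixed $\tau$ and $y$, the function $M_\tau(\cdot,y)$ is a positive multiple of a Gaussian density with precision
\begin{equation}\label{eq:mehler}
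a\Theta\coth(2a\tau\Theta)\preceq fI,\qquad f:=a+\frac1{2\tau}.
\end{equation}
The inequality follows from $y\coth y\le1+y$. The next proof is a discrete form of the classical Riesz decomposition of an excessive function.

\begin{lemma}\label{lem:rep}
For some $a\le C$, the function $L$ has a Gaussian representation whose latent variable contains coordinates $(s,\tau,\lambda)$ with the following properties under every $Q_x$.
\begin{enumerate}
\item[(a)] The point $s$ has density $w(\cdot\mid x)$, and $Q_x(\tau<u\mid s)\le Cq(s,x)^2\sqrt u$ for $u>0$.
\item[(b)] The variable $\lambda$ is uniform on $(1,2)$ and independent of $(s,\tau)$.
\item[(c)] $F=\lambda F_0(s,\tau)$, where $0\prec F_0\preceq fI$ and $F_0e_s=\zeta e_s$ with $\zeta\le fb(s)^2/\jp s$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $s$ and put $\ell=\jp s^{1/2}/b(s)\ge1$. Let $D$ have eigenvalue $\ell$ on $e_s$ and $1$ on $e_s^\perp$. Set $\Theta=A(s)^{-1/2}D\preceq I$ and $x=s+Dz$, so that $\bar q(z)=q(s,x)$. Define the bounded continuous function
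\[
h(z)=e^{-\varphi(z)}\,w(s\mid s+Dz),\qquad \varphi(z)=\phi_s(Dz).
\]
Write $\bar q=\bar q(z)$. By convexity and \eqref{eq:phi}, every subgradient $\xi$ of $\phi_s$ at $Dz$ satisfies
\[
\pm\bar q\,\jp s^{1/2}\,e_s\cdot\xi\le\phi_s\big(Dz\pm\bar q\,\jp s^{1/2}e_s\big)\le8Gb(s)\bar q^{\,2}.
\]
Since also $|\xi|\le2G$, we obtain $|\nabla\varphi|\le10G\bar q$ almost everywhere. By Lemma~\ref{lem:geo}(a), $|Dv|_x\le\sqrt3\,\bar q\,|v|$. So Lemma~\ref{lem:geo}(b) gives $|\nabla_zw|\le C\bar qw$ and $|\Delta_zw|\le C\bar q^{\,2}w$. In particular $|\nabla\log h|\le C\bar q$.

If $\varphi$ is smooth, then $\Delta\varphi\ge0$ gives
\[
\Delta h=e^{-\varphi}\big[(|\nabla\varphi|^2-\Delta\varphi)w-2\nabla\varphi\cdot\nabla_zw+\Delta_zw\big]\le a^2\bar q^{\,2}h
\]
for some $a\le C$ that does not depend on $s$. By It\^o's formula, the process inside the expectation in \eqref{eq:FK} is then a nonnegative supermartingale. Therefore
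\begin{equation}\label{eq:exc}
e^{-\tau H}h\le h\qquad(\tau>0).
\end{equation}
For general $\varphi$, mollify at radius at most $1$. This preserves convexity and at most doubles the gradient bound, so \eqref{eq:exc} follows from Fatou's lemma.

Now $e^{-\tau H}h$ tends to $h$ as $\tau\to0$ and to $0$ as $\tau\to\infty$. Telescoping gives
\[
h(z)=\sum_{\tau\in2^{\mathbb Z}}\int M_\tau(z,y)\,\big(h-e^{-\tau H}h\big)(y)\,dy ,
\]
and the integrands are nonnegative by \eqref{eq:exc}. Write $h_s$ and $D_s$ to show the dependence on $s$, and insert this sum in
\begin{equation}\label{eq:glue}
L(x)=\int L(x)w(s\mid x)\,ds=\int e^{-U(s)-g_s\cdot(x-s)}\,h_s\big(D_s^{-1}(x-s)\big)\,ds .
\end{equation}
The result is a Gaussian representation with latent variable $(s,\tau,y)$ and precision $F_0=D^{-1}a\Theta\coth(2a\tau\Theta)D^{-1}$. This matrix has the properties in (c) by \eqref{eq:mehler}. Under $Q_x$, the point $s$ has density $w(\cdot\mid x)$. For dyadic $u\le1$, Jensen's inequality in \eqref{eq:FK} gives
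\begin{align*}
Q_x(\tau<u\mid s)=1-\frac{e^{-uH}h(z)}{h(z)}
&\le a^2\!\int_0^u\E\,\bar q(Z_r)^2dr+\E|\log h(Z_u)-\log h(z)|\\
&\le C\bar q(z)^2\sqrt u ,
\end{align*}
because $\bar q$ is $1$-Lipschitz and $|\nabla\log h|\le C\bar q$. This implies (a) for all $u$.

Finally, multiply each component by
\[
1=\int_1^2\!\!\int N\big(\xi;\,x,\,((\lambda-1)F_0)^{-1}\big)\,d\xi\,d\lambda
\]
and append $(\lambda,\xi)$ to the latent variable. The precision becomes $\lambda F_0$, the law of $(s,\tau)$ is unchanged, and (b) holds.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Run the sampler of Lemma~\ref{lem:rep} from $X_0=x$. Call a random variable $Y$ \emph{tame} if $\E|Y|^\eps\le C$ for some absolute $\eps>0$, uniformly in $x$. Sums, products and fixed positive powers of tame variables are tame. If $Y'\ge1$ is tame and $\Pr(|Y|>y\mid Y')\le Y'y^{-1/2}$ for $y\ge2$, then $Y/Y'^2$ is tame, and so is $Y$. By Lemmas~\ref{lem:geo} and~\ref{lem:rep}, the variables $q(x,s)$, $q(s,x)$, $f$ and $\|F\|$ are tame.

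\medskip\noindent\emph{Step 1: the next state is close to $\Sigma Fx$.} Let $S=\kappa-Fx$. By \eqref{eq:rep},
\begin{equation}\label{eq:score}
\E\exp\big(S\cdot v-\tfrac12v^\top Fv\big)=L(x+v)/L(x).
\end{equation}
The right side is at most $e^{G|v|}$. Integrating over $v\sim N(0,I)$ shows that
\[
Y=(\det\Sigma)^{1/2}\exp(S^\top\Sigma S/2)
\]
has mean at most $e^C$. Since $S^\top\Sigma S\le2\log Y+p\log(1+\|F\|)$ and $\|F\|$ is tame, we get $\E(S^\top\Sigma S)^2\le C$. In particular $|S|$ is tame. Because $m=\Sigma Fx+\Sigma S$, $\Sigma\preceq I$ and $\|\Sigma F\|\le1$,
\begin{equation}\label{eq:four}
\E|m-\Sigma Fx|^4+\E|X_1-\Sigma Fx|^4\le C,\qquad \E\jp{X_1}^4\le C\jp x^4 .
\end{equation}

\medskip\noindent\emph{Step 2: points of small roughness return at once.} Put $e=e_s$ and
\[
r=(e\cdot x)\,\frac{\lambda\zeta}{1+\lambda\zeta}.
\]
The component of $x$ orthogonal to $e$ equals that of $x-s$, so its norm is at most $q(s,x)$. Hence $|\Sigma Fx-re|\le q(s,x)$, and $|m-re|$ and $|X_1-re|$ are tame by \eqref{eq:four}. Moreover $|r|\le2fb(s)^2\jp x/\jp s$. By \eqref{eq:stab} and Lemma~\ref{lem:geo}(a),
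\begin{equation}\label{eq:descent}
|m|/b(x)^2\quad\text{and}\quad|X_1|/b(x)^2\quad\text{are tame.}
\end{equation}

\medskip\noindent\emph{Step 3: every point moves to a point of small roughness.} Condition on $(s,\tau)$, so that $r$ is a monotone function of the uniform variable $\lambda$. Let $r_1$ be the value of $|r|$ at $\lambda=1$. Then $r_1\le|r|\le2r_1$. If $r_1\le1$, then $b(re)\le2$. Suppose that $r_1>1$. Since $|dr/d\lambda|=|r|/(\lambda(1+\lambda\zeta))$ and $\zeta\le f$, the variable $r$ has a density bounded by $2(1+2f)/r_1$.

Let $\sigma$ be the distributional second derivative of $y\mapsto U(ye)$. It is a positive measure on $\R$ of mass at most $2G$, and for $r\ne0$,
\begin{equation}\label{eq:tent}
\delta(re,u)=\int(u-|y-r|)_+\,\sigma(dy).
\end{equation}
Thus $\delta(re,u)\le2u^2\sigma^*(r)$, where $\sigma^*(r)=\sup_{u>0}\sigma((r-u,r+u))/(2u)$. As $\jp{re}\le3r_1$, it follows that $b(re)\le1\vee(6r_1\sigma^*(r)/G)$. The Hardy--Littlewood inequality states that $\{\sigma^*>y\}$ has Lebesgue measure at most $3\sigma(\R)/y$. In both cases, therefore,
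\[
\Pr\big(b(re)>y\mid s,\tau\big)\le72(1+2f)/y\qquad(y\ge2),
\]
and $b(re)$ is tame. By \eqref{eq:stab}, $b(X_1)\le36(1+|X_1-re|^2)^2b(re)$, so $b(X_1)$ is tame.

\medskip\noindent\emph{Step 4: uniform drift.} Apply \eqref{eq:descent} at $X_1$. Then $|X_2|=b(X_1)^2\cdot|X_2|/b(X_1)^2$ is a product of tame variables. This gives $\E\jp{X_2}^\eps\le C$ for an absolute $\eps\in(0,1]$, which is the first part of \eqref{eq:drifts}. Also $\E\jp{X_2}^4\le C\jp x^4$ by \eqref{eq:four}. For $\gamma\in[\eps,2]$, write $\gamma=\vartheta\eps+4(1-\vartheta)$, where $\vartheta\ge1/2$. H\"older's inequality gives
\[
\E\jp{X_2}^\gamma\le C\jp x^{4(1-\vartheta)}\le C\jp x^{\gamma-\eps/2}.
\]
Iterating from $\gamma=2$ proves the second part of \eqref{eq:drifts}, with $k=2\lceil4/\eps\rceil$.

\medskip\noindent\emph{Step 5: the rate.} We use the following known consequence of isoperimetry and Cheeger's inequality \cite{Lov,LS,DCWY,ALPW}. Suppose that $e^{|x|^2/2}\pi(x)$ is log-concave, that $P$ is reversible for $\Pi$, and that $\|P(x,\cdot)-P(y,\cdot)\|_{\TV}\le1/2$ whenever $|x-y|\le\eta$, where $\eta\le1$. Then the spectral gap of $P$ is at least $c\eta^2$.

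In our case
\[
\frac{dQ_{x+v}}{dQ_x}\ge\exp\big(-(|S|+G)|v|-\tfrac12\|F\||v|^2\big).
\]
Since $|S|$ and $\|F\|$ are tame, for $|v|\le1/C$ this ratio is at least $3/4$ with $Q_x$-probability at least $3/4$. Hence $\|Q_x-Q_{x+v}\|_{\TV}<1/2$, and the gap of $P$ is at least $1/C$.

The mean $m$ and precision $F$ used at the third step are tame, by Step 4 and \eqref{eq:four}. With probability at least $7/8$, both have norm at most $C$. On that event, the Gaussian density $n$ of $X_3$ satisfies
\[
\int\frac{n(y)^2}{\pi(y)}\,dy\le e^C\int\exp\big(-|y-m|^2+|y|^2/2+G|y|\big)\,dy\le e^{C}.
\]
Because $P$ is positive semidefinite, $\|P^{t+3}(x,\cdot)-\Pi\|_{\TV}\le1/8+e^C(1-1/C)^t$ for every $x$. This is at most $1/4$ at a time polynomial in $p$ and $G$. Submultiplicativity of $\sup_{x,y}\|P^t(x,\cdot)-P^t(y,\cdot)\|_{\TV}$ gives the total variation bound.

The weighted bound follows as in \cite{BK}. If $|\psi|\le1+V$, then $|P^k\psi|\le1+K$, so
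\begin{equation}\label{eq:lift}
\|P^{t+k}(x,\cdot)-\Pi\|_{1+V}\le2(1+K)\,\|P^t(x,\cdot)-\Pi\|_{\TV}.
\end{equation}
This completes the proof. \qed

\section{An exact criterion for one-step uniform drift}\label{sec:iff}

The framework of \cite{BK} asks for uniform drift in one step, while Theorem~\ref{thm:main} gives it in two. We now determine when one step is possible. For the negative direction we allow any \emph{conditionally Gaussian sampler} for $\Pi$. By this we mean the two-variable Gibbs sampler of any mixture
\[
\pi(x)=\int N\big(x;m(\w),\Sigma(\w)\big)\,\mu(d\w)\qquad(x\in\R^p),\qquad\Sigma(\w)\succ0 .
\]
No product structure is assumed, and $\Sigma(\w)$ need not be dominated by the prior covariance.

\begin{theorem}[One-step criterion]\label{thm:iff}
For a posterior of the form \eqref{eq:post}, the following are equivalent.
\begin{enumerate}
\item[(a)] Condition \eqref{eq:R} holds, that is, $\sup_{x\ne0}\delta(x,\sqrt{|x|})<\infty$.
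\item[(b)] Some conditionally Gaussian sampler satisfies $\sup_xPV(x)<\infty$ for a Borel function $V\ge0$ with bounded sublevel sets.
\item[(c)] Some conditionally Gaussian sampler satisfies $P(x,\cdot)\ge\alpha\nu(\cdot)$ for all $x$, with $\alpha>0$ and $\nu$ a probability measure.
\end{enumerate}
When they hold, $b$ is bounded, and the sampler of Theorem~\ref{thm:main} satisfies both (b) and (c).
\end{theorem}

\begin{proof}
Assume (a), with supremum $D_0$. Fix a unit vector $e$ and $R\ge1$. By \eqref{eq:tent}, the interval of length $\sqrt r$ centered at $r>0$ has $\sigma$-measure at most $2D_0/\sqrt r$. For $u\le R/2$, at most $c(1+u/\sqrt R)$ such intervals, with centers in $[R/2,3R/2]$, cover $[R-u,R+u]$. Hence
\[
\delta(Re,u)\le u\,\sigma([R-u,R+u])\le cD_0(1+u^2/R).
\]
For $u>R/2$ we have $\delta(Re,u)\le2Gu\le4Gu^2/R$. Thus $b$ is bounded, and \eqref{eq:descent} gives (b) with $V$ a small power of the norm. It also gives $M<\infty$ such that, from every $x$, we have $|m|\le M$ and $M^{-1}I\preceq\Sigma\preceq I$ with probability at least $1/2$. These Gaussian densities have a common positive lower bound on the unit ball, which gives (c).

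Conversely, assume (b) or (c). Then there are $r,\gamma\in(0,\infty)$ such that $P(x,B_r)\ge2\gamma$ for all $x$, where $B_r$ is the centered ball of radius $r$. So with probability at least $\gamma$, the selected Gaussian gives mass at least $\gamma$ to $B_r$. Its projection on the direction of $m$ is unimodal with mode $|m|$, which forces $|m|\le M:=3r/\gamma$. Therefore
\begin{equation}\label{eq:bm}
\Pr(|m|\le M\mid x)\ge\gamma\qquad\text{for all }x .
\end{equation}

Fix $x_0$ with $R=|x_0|\ge64$. Below, $O(1)$ denotes quantities bounded independently of $x_0$. Let $X$ be uniform on $x_0+B_1$, and draw $\w$ from its conditional law given $X$. For $\lambda\in[1/2,3/2]$, define
\[
X_\lambda=m+\lambda(X-m),\qquad
Y_\lambda=\mathbf 1\{|m|\le M\}\,\frac{N(X_\lambda;m,\Sigma)/\pi(X_\lambda)}{N(X;m,\Sigma)/\pi(X)} .
\]
When $|m|\le M$, the point $X_\lambda$ lies in $\lambda x_0+B_{2+M}$. Change variables from $X$ to $X_\lambda$ for each fixed $\w$. This gives
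\[
\E Y_\lambda\le\frac{\lambda^{-p}}{\operatorname{vol}B_1}\int_{\lambda x_0+B_{2+M}}\int\frac{N(y;m,\Sigma)}{\pi(y)}\,\mu(d\w)\,dy\le(4+2M)^p .
\]
Take $\lambda_\pm=(1\pm4R^{-1/2})^{1/2}$. By \eqref{eq:bm} and Markov's inequality, there is an outcome on which $|m|\le M$ and both $Y_{\lambda_\pm}$ are at most $3(4+2M)^p/\gamma$. Fix such an outcome.

Since $\lambda_+^2+\lambda_-^2=2$, the Gaussian factors cancel in $Y_{\lambda_+}Y_{\lambda_-}$, whatever $\Sigma$ is. With $W(x)=|x|^2/2+U(x)$, we obtain
\[
W(X_{\lambda_+})+W(X_{\lambda_-})-2W(X)\le O(1).
\]
We have $|\lambda_++\lambda_--2|\le16/R$. The quadratic part of $W$ therefore contributes
\[
(\lambda_++\lambda_--2)\,m\cdot(X-m)=O(1).
\]
Since $U$ is Lipschitz, we may replace $X_{\lambda_\pm}$ by $\lambda_\pm x_0$, and $X$ by $x_0$, at cost $O(1)$. Subtracting the linear term $(\lambda_++\lambda_--2)\,g_{x_0}\cdot x_0=O(1)$ leaves
\[
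\phi_{x_0}\big((\lambda_+-1)x_0\big)+\phi_{x_0}\big((\lambda_--1)x_0\big)\le O(1).
\]
Finally, $|\lambda_\pm-1|\ge R^{-1/2}$, and $\phi_{x_0}$ is nondecreasing along rays from $0$. So the left side is at least $\delta(x_0,\sqrt R)$. For $R<64$ we have $\delta(x_0,\sqrt R)\le16G$. This proves (a).
\end{proof}

For a given sampler, global minorization and uniform drift are different conditions. Theorem~\ref{thm:iff} shows that for the posteriors \eqref{eq:post} they are attainable in exactly the same cases.

\section{Dimension-free rates for bounded exponential families}\label{sec:glm}

Let $\nu$ be a probability measure on the closed unit ball of $\R^d$, and let $B(\theta)=\log\int e^{\theta\cdot y}\nu(dy)$. Write $\E_\theta$ and $\Var_\theta$ for moments of $T\sim e^{\theta\cdot y-B(\theta)}\nu(dy)$. Any bounded statistic can be brought to this form by scaling. Given responses $y_1,\dots,y_n$ in the unit ball and matrices $X_i\in\R^{d\times p}$, consider the posterior
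\[
\pi(\beta)\propto N(\beta;m_0,\Sigma_0)\prod_{i=1}^n\exp\big(y_i\cdot X_i\beta-B(X_i\beta)\big).
\]
Using a Gaussian representation of $e^{-B}$ independently for each observation gives a two-variable Gibbs sampler that updates all of $\beta$ at once. Define
\[
\Lambda=\lambda_{\max}\Big(\Sigma_0^{1/2}\sum_{i=1}^nX_i^\top X_i\,\Sigma_0^{1/2}\Big),\qquad V(\beta)=\beta^\top\Sigma_0^{-1}\beta .
\]
We assume that for some $v_0<\infty$,
\begin{equation}\label{eq:var}
\Var_\theta(\theta\cdot T)\le v_0|\theta|\qquad\text{for all }\theta\in\R^d .
\end{equation}
In this section $C$ denotes numbers in $[1,(2d(1+v_0))^c]$.

\begin{theorem}[Dimension-free rate]\label{thm:glm}
Under \eqref{eq:var}, the function $e^{-B}$ has a Gaussian representation, depending only on $\nu$, with the following property. For every design, data set and nondegenerate Gaussian prior, put
\[
K=C\big(p+n\Lambda+V(m_0)\big),\qquad\rho=\frac{6\Lambda}{1+6\Lambda}.
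\]
Then $\sup_\beta PV(\beta)\le K$, and for all $\beta\in\R^p$ and all integers $t\ge0$,
\[
\|P^{t+1}(\beta,\cdot)-\Pi\|_{\TV}\le\sqrt{K\rho^t},\qquad
\|P^{t+2}(\beta,\cdot)-\Pi\|_{1+V}\le2(1+K)\sqrt{K\rho^t}.
\]
\end{theorem}

Thus, from any start, $2+(1+6\Lambda)\log(K/\eta^2)$ iterations give total variation error at most $\eta$. The next lemma and Theorem~\ref{thm:iff} show that \eqref{eq:var} cannot be weakened: without it, one-step uniform drift is impossible already for $n=1$, $X_1=I$ and a standard Gaussian prior. We use the notation of Section~\ref{sec:main} in dimension $d$, with $U=B$ and $G=1$.

\begin{lemma}\label{lem:mom}
Condition \eqref{eq:var} holds for some $v_0$ if and only if $B$ satisfies \eqref{eq:R}. In that case, for all $s,x\in\R^d$, the vector $Y=A(s)^{1/2}(T-\nabla B(s))$ satisfies
\begin{equation}\label{eq:mom}
\E_x|Y|^j\le Cq(s,x)^j\qquad(1\le j\le6).
\end{equation}
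\end{lemma}

\begin{proof}
Under \eqref{eq:var}, the second derivative of $r\mapsto B(re)$ is at most $v_0/|r|$. Hence $\delta(Re,u)\le2v_0u^2/R$ for $u\le R/2$, while $\delta(Re,u)\le4u^2/R$ for $u>R/2$. This gives \eqref{eq:R} and $b\le c(1+v_0)$.

Now assume only \eqref{eq:R}, so that $\bar b=\sup b$ is finite by Theorem~\ref{thm:iff}. With $x=s+A(s)^{1/2}z$, we have $\phi_s(x-s)=\log\E_se^{z\cdot Y}$ and $q(s,x)=\jp z$. By \eqref{eq:phi}, each coordinate of $Y$ satisfies
\[
\E_xe^{\pm\jp zY_i}\le\E_se^{z\cdot Y\pm\jp zY_i}\le e^{8\bar b\jp z^2}.
\]
So $|Y_i|>8\bar b\jp z+u$ with probability at most $2e^{-u}$. This gives \eqref{eq:mom} with a constant polynomial in $d$ and $\bar b$. The case $x=s$, $j=2$ bounds $\jp s\Var_s(e_s\cdot T)$, which gives \eqref{eq:var}.
\end{proof}

\begin{proposition}\label{prop:rep}
Under \eqref{eq:var}, the function $L=e^{-B}$ has a Gaussian representation such that, for every $\theta$,
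\[
\int F\,dQ_\theta\preceq6I,\qquad\int|\kappa|^2\,dQ_\theta\le C .
\]
\end{proposition}

\begin{proof}
We first remove an isotropic Gaussian factor, which controls $F$. We then decompose what remains along rays, which controls $\kappa$.

\medskip\noindent\emph{Step 1.} We apply twice the classical inversion of convolution with a Laplace density \cite{SC}. Put $g=(1-\Delta/10)^2L$. We have $\Delta L/L=2|\E_\theta T|^2-\E_\theta|T|^2\in[-1,1]$. By Fa\`a di Bruno's formula,
\[
\frac{\partial_{i_1}\cdots\partial_{i_4}L}{L}=\sum_{\mathcal P}(-1)^{|\mathcal P|}|\mathcal P|!\prod_{J\in\mathcal P}\E_\theta\prod_{j\in J}T_{i_j},
\]
where $\mathcal P$ runs over the partitions of $\{1,2,3,4\}$ and $\sum_{\mathcal P}|\mathcal P|!=75$. After summing over $i_1=i_2$ and $i_3=i_4$, each product becomes the mean of a product of two inner products among independent copies $T^1,\dots,T^4$ of $T$. Hence $|\Delta^2L|\le75L$, and
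\begin{equation}\label{eq:g}
L/20\le g\le2L,\qquad g(\theta)=L(\theta)\,\E_\theta\Psi(T^1,\dots,T^4),
\end{equation}
for a fixed function $\Psi$ with $|\Psi|\le3$.

The function $L$ and its derivatives are $O(e^{|\theta|})$, and $\E e^{|\xi|}\le e^{\sqrt{du}+u/2}$ for $\xi\sim N(0,uI)$. We may therefore integrate the heat equation by parts in time, which gives
\begin{equation}\label{eq:heat}
\begin{split}
L&=\int_0^\infty25ue^{-5u}\,N(0,uI)*g\;du,\\
5(1-\Delta/10)L&=\int_0^\infty25e^{-5u}\,N(0,uI)*g\;du .
\end{split}
\end{equation}
Under the law of $u$ defined by the first identity at $\theta$, the second identity shows that $\E[1/u]\le11/2$.

\medskip\noindent\emph{Step 2.} Fix $s$, put $x=s+A(s)^{1/2}z$, and let $Y^1,\dots,Y^4$ be independent copies of $Y$. Define the bounded function
\[
h(z)=e^{B(s)+\nabla B(s)\cdot(x-s)}g(x)\,w(s\mid x)
=\frac{\E_s\big[\Psi\,e^{z\cdot(Y^1+\dots+Y^4)}\big]}{(\E_se^{z\cdot Y})^5}\;w(s\mid x).
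\]
Combining \eqref{eq:mom}, \eqref{eq:g} and Lemma~\ref{lem:geo}(a,b), with polarization for the mixed derivatives of $w$, gives
\[
|\partial^\alpha h|\le C\jp z^{|\alpha|}h\qquad(|\alpha|\le6).
\]
Let $H=a^2\jp z^2-\Delta$, which is the case $\Theta=I$ of Section~\ref{sec:osc}. For $j\le3$, the terms of $H^jh$ that contain a Laplacian total at most $Ca^{2j-2}\jp z^{2j}h$ in absolute value. So for a suitable $a\le C$,
\[
0\le H^jh\le2(a\jp z)^{2j}h\qquad(j=1,2,3).
\]
All derivatives of $h$ up to order six grow at most polynomially. It\^o's formula therefore gives $\partial_\tau e^{-\tau H}H^jh=-e^{-\tau H}H^{j+1}h$ for $j\le2$, and these functions decay exponentially in $\tau$ by \eqref{eq:FK}. Integrating by parts,
\[
h=\int_0^\infty\frac{\tau^2}2\,e^{-\tau H}H^3h\,d\tau,\qquad H^2h=\int_0^\infty e^{-\tau H}H^3h\,d\tau .
\]
The first identity is a Gaussian representation of $h$. By the second, its time variable satisfies $\E\tau^{-2}=H^2h/(2h)\le(a\jp z)^4$.

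Integrating over $s$ as in \eqref{eq:glue} gives a Gaussian representation $(\kappa',F')$ of $g$. Here $F'=f'A(s)^{-1}$ for a scalar $f'$ with $\E[f'^2\mid s]\le Cq(s,x)^4$. Since $|A(s)^{-1}s|\le1$, we have $|F'x|\le2f'q(s,x)$. Lemma~\ref{lem:geo}(a,c) now gives, uniformly in $x$,
\[
\E|F'x|^2+\E\tr F'\le C\,\E q(s,x)^6\le C .
\]
Let $S'=\kappa'-F'x$. As in \eqref{eq:score},
\[
g(x+v)+g(x-v)=2g(x)\,\E\big[\cosh(S'\cdot v)\,e^{-v^\top F'v/2}\big].
\]
Use $\cosh y\ge1+y^2/2$ and let $v\to0$ along each coordinate axis. This gives $\E|S'|^2\le\Delta g/g+\E\tr F'$, which is at most $C$ by \eqref{eq:g}. Hence $\E|\kappa'|^2\le C$ at every $x$.

\medskip\noindent\emph{Step 3.} Insert this representation of $g$ in the first line of \eqref{eq:heat}. Convolution with $N(0,uI)$ sends the component $(\kappa',F')$ to a multiple of the component
\[
\kappa=(I+uF')^{-1}\kappa',\qquad F=(I+uF')^{-1}F'\preceq u^{-1}I .
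\]
Step 1 gives the bound on $F$. The law of $\kappa'$ at $\theta$ is a mixture over $x$ of its laws in Step 2, and $|\kappa|\le|\kappa'|$. This gives the bound on $\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:glm}]
A linear change of variables makes $\Sigma_0=I$. Let $\mathcal L$ be the full likelihood. It is log-concave with $\mathcal L(0)=1$, and $\log\mathcal L$ is Lipschitz with constant $G=2\sqrt{n\Lambda}$. Proposition~\ref{prop:rep} represents $\mathcal L$ with
\[
F=\sum_iX_i^\top F_iX_i,\qquad\kappa=\sum_iX_i^\top(y_i+\kappa_i).
\]
At every $\beta$, therefore,
\[
\E F\preceq6\Lambda I,\qquad\E\tr F\le6nd\Lambda,\qquad\E|\kappa|^2\le Cn\Lambda .
\]
The next state has conditional law $N(m,\Sigma)$, with $\Sigma=(I+F)^{-1}$ and $m=\Sigma(m_0+\kappa)$. This gives $PV\le K$. Comparing with the prior,
\[
\KL\big(N(m,\Sigma)\,\|\,\Pi\big)\le\tfrac12|m-m_0|^2+\tfrac12\tr F+G\big(|m|+|m_0|+2\sqrt p\big)+\tfrac12G^2 .
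\]
By convexity of relative entropy, $\KL(P(\beta,\cdot)\,\|\,\Pi)\le K$ for all $\beta$.

It remains to show that $P$ contracts relative entropy by the factor $\rho$. We combine a log-Harnack inequality with optimal transport, a standard device that goes back to \cite{BGL}. Let $S=\kappa-F\beta$. Jensen's inequality in \eqref{eq:score} gives
\[
\log\mathcal L(\beta+v)-\log\mathcal L(\beta)\ge\E S\cdot v-\tfrac12v^\top(\E F)v\qquad\text{for all }v,
\]
so $\E S=\nabla\log\mathcal L(\beta)$. By log-concavity,
\[
\KL(Q_\beta\,\|\,Q_{\beta+v})=\log\frac{\mathcal L(\beta+v)}{\mathcal L(\beta)}-\E S\cdot v+\tfrac12v^\top(\E F)v\le3\Lambda|v|^2 .
\]
The variational formula for entropy then gives $Q_\beta\psi\le\log Q_{\beta'}e^\psi+3\Lambda|\beta-\beta'|^2$ for every bounded measurable $\psi$.

Let $\eta$ have finite entropy relative to $\Pi$. Let $(\eta_u)_{0\le u\le1}$ be the quadratic Wasserstein geodesic from $\eta$ to $\Pi$, and let $W$ be its length. Since $\Pi$ is $1$-strongly log-concave, displacement convexity \cite[Theorem 17.15]{Vil} states that
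\[
\KL(\eta_u\,\|\,\Pi)\le(1-u)\KL(\eta\,\|\,\Pi)-\tfrac12u(1-u)W^2 .
\]
Integrate the bound on $Q_\beta\psi$ over an optimal coupling of $\eta$ and $\eta_u$, and use the variational formula again:
\[
\eta Q\psi\le3\Lambda u^2W^2+\KL(\eta_u\,\|\,\Pi)+\log\Pi Qe^\psi .
\]
Take the supremum over $\psi$ and set $u=1/(1+6\Lambda)$, so that the terms in $W^2$ cancel. By data processing,
\[
\KL(\eta P\,\|\,\Pi)\le\KL(\eta Q\,\|\,\Pi Q)\le\rho\,\KL(\eta\,\|\,\Pi).
\]
Pinsker's inequality and \eqref{eq:lift} with $k=1$ finish the proof.
\end{proof}

For the probit sampler, Ascolani and Zanella \cite{AZ} bound the time to reach entropy $\eta$ by $(2+\Lambda)\log(\KL_0/\eta)$, where $\KL_0$ is the entropy of the initial law. Theorem~\ref{thm:glm} has the same order in $\Lambda$, holds for every bounded family satisfying \eqref{eq:var}, and has no dependence on the start. The start-independent bounds of \cite[Theorems 4.1 and 4.2]{BK} concern the Bernoulli and uniform base measures, and their minorization constants are products of $n$ factors smaller than one.

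\section{Examples}\label{sec:ex}

\subsection{Norms and asymptotically homogeneous losses}

Suppose that a convex Lipschitz loss $U$ is within a bounded distance of a positively homogeneous function. Such a function is linear along rays, so \eqref{eq:R} holds, and the sampler of Theorem~\ref{thm:main} has both one-step properties of Theorem~\ref{thm:iff}. This class is closed under sums and under composition with affine maps. It contains every seminorm, including the nuclear, operator and total variation penalties. It also contains the multiclass hinge, quantile, Huber and log-sum-exp losses.

\subsection{Exponential families with a small-ball bound}

\begin{proposition}
Let $\nu$ be supported in the unit ball. Suppose that every ball of radius $r\le1$ centered in its support has measure at least $e^{-c_0/r}$. Then \eqref{eq:var} holds with $v_0=2(1+c_0)^2+4$.
\end{proposition}

\begin{proof}
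The case $|\theta|\le1$ is immediate. Otherwise, let $h$ be the maximum of $\theta\cdot y$ over the support. Integrating over the ball of radius $|\theta|^{-1/2}$ about a maximizer gives $J:=h-B(\theta)\le(1+c_0)\sqrt{|\theta|}$. Under the tilted law, $h-\theta\cdot T$ is nonnegative and exceeds $u$ with probability at most $e^{J-u}$. Its second moment is therefore at most $2J^2+4$.
\end{proof}

The uniform measure on $N$ points satisfies the hypothesis with $c_0=\log N$, which covers multinomial logit and finite log-linear models. The uniform measure on a convex body satisfies it with $c_0=d$, which covers continuous proportions on an interval or a simplex. It also holds for Lipschitz images of normalized volume on a compact Riemannian manifold. Theorem~\ref{thm:glm} therefore applies to von Mises--Fisher, Bingham and matrix Fisher regression.

\subsection{A family that needs two steps}

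Let $\nu$ be the law of $T=\sum_{j\ge1}2^{-j}\xi_j$, where the $\xi_j$ are independent Bernoulli variables with log-odds $-8^j$. Tilting preserves independence, and at $\theta=16^j$ the variable $\xi_j$ is a fair coin. Hence
\[
\Var_\theta(\theta T)/\theta\ge4^{j-1},
\]
and \eqref{eq:var} fails. Take one observation and a standard normal prior. By Lemma~\ref{lem:mom} and Theorem~\ref{thm:iff}, no conditionally Gaussian sampler for this posterior has a one-step global minorization, or one-step uniform drift for a function with bounded sublevel sets. Theorem~\ref{thm:main} still applies. So the two steps in \eqref{eq:drifts} cannot be reduced to one, even for an analytic likelihood in dimension one.

\section{Summary and future directions}\label{sec:end}

Under a Gaussian prior, convexity and Lipschitz continuity of the loss are enough for an exact, conditionally Gaussian, hyper-$V$ uniformly ergodic Gibbs sampler with polynomial worst-case mixing time. In this class, one-step uniform drift and one-step global minorization are each attainable exactly under \eqref{eq:R}. For bounded exponential families satisfying that condition, the rate depends on the design and prior only through $\Lambda$.

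The main practical question is how to draw the latent variables cheaply. The P\'olya--Gamma and Kolmogorov--Gamma laws have fast exact generators, and we have not constructed comparable ones. We have also not optimized the constants $\eps$, $k$ and $c$ in Theorem~\ref{thm:main}, and we do not know whether nonsmooth losses admit the rate of Theorem~\ref{thm:glm}. Finally, the proof uses convexity and Lipschitz continuity together to bound the total curvature of the loss on a line. Deciding which nonconvex or faster-growing losses have a uniformly ergodic Gaussian augmentation will need a different argument.

\begin{thebibliography}{99}
\small

\bibitem{AM} D.~F. Andrews and C.~L. Mallows (1974). Scale mixtures of normal distributions. \emph{J. R. Stat. Soc. B} 36, 99--102.

\bibitem{ALPW} C.~Andrieu, A.~Lee, S.~Power and A.~Q. Wang (2024). Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. \emph{Ann. Appl. Probab.} 34.

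\bibitem{AZ} F.~Ascolani and G.~Zanella (2025). Mixing times of data-augmentation Gibbs samplers for high-dimensional probit regression. arXiv:2505.14343.

\bibitem{BGL} S.~G. Bobkov, I.~Gentil and M.~Ledoux (2001). Hypercontractivity of Hamilton--Jacobi equations. \emph{J. Math. Pures Appl.} 80, 669--696.

\bibitem{BK} A.~Brown and K.~Khare (2026). Hyper-V uniform ergodicity of Markov chains. arXiv:2608.12738.

\bibitem{CH} H.~M. Choi and J.~P. Hobert (2013). The Polya-Gamma Gibbs sampler for Bayesian logistic regression is uniformly ergodic. \emph{Electron. J. Stat.} 7, 2054--2064.

\bibitem{dlCH} R.~de la Cruz and N.~Humeniy (2026). Geometric ergodicity of the Gibbs sampler for linear mixed models with heavy-tailed errors and random effects. arXiv:2612.02663.

\bibitem{DCWY} R.~Dwivedi, Y.~Chen, M.~J. Wainwright and B.~Yu (2019). Log-concave sampling: Metropolis--Hastings algorithms are fast. \emph{J. Mach. Learn. Res.} 20.

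\bibitem{GWO} T.~Galy-Fajou, F.~Wenzel and M.~Opper (2020). Automated augmented conjugate inference for non-conjugate Gaussian process models. \emph{Proc. AISTATS}.

\bibitem{HH} C.~C. Holmes and L.~Held (2006). Bayesian auxiliary variable models for binary and multinomial regression. \emph{Bayesian Anal.} 1, 145--168.

\bibitem{Hor} L.~H\"ormander (1979). The Weyl calculus of pseudo-differential operators. \emph{Comm. Pure Appl. Math.} 32.

\bibitem{LS} G.~F. Lawler and A.~D. Sokal (1988). Bounds on the $L^2$ spectrum for Markov chains and Markov processes: a generalization of Cheeger's inequality. \emph{Trans. Amer. Math. Soc.} 309, 557--580.

\bibitem{LDOD} C.~J. Lee, B.~K. Dahl, O.~Ovaskainen and D.~B. Dunson (2025). Scalable and robust regression models for continuous proportional data. arXiv:2504.15269.

\bibitem{LZ} H.~Lee and K.~Zhang (2024). Fast mixing of data augmentation algorithms: Bayesian probit, logit, and lasso regression. arXiv:2412.07999.

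\bibitem{LJA} S.~W. Linderman, M.~J. Johnson and R.~P. Adams (2015). Dependent multinomial models made easy: stick breaking with the P\'olya-Gamma augmentation. arXiv:1506.05843.

\bibitem{Lov} L.~Lov\'asz (1999). Hit-and-run mixes fast. \emph{Math. Program.} 86, 443--461.

\bibitem{PR} O.~Papaspiliopoulos and G.~O. Roberts (2008). Stability of the Gibbs sampler for Bayesian hierarchical models. \emph{Ann. Statist.} 36, 95--117.

\bibitem{PS} N.~G. Polson and J.~G. Scott (2013). Data augmentation for non-Gaussian regression models using variance-mean mixtures. \emph{Biometrika} 100, 459--471.

\bibitem{PSW} N.~G. Polson, J.~G. Scott and J.~Windle (2013). Bayesian inference for logistic models using P\'olya--Gamma latent variables. \emph{J. Amer. Statist. Assoc.} 108, 1339--1349.

\bibitem{Simon} B.~Simon (1979). \emph{Functional Integration and Quantum Physics}. Academic Press.

\bibitem{SC} L.~A. Stefanski and R.~J. Carroll (1990). Deconvoluting kernel density estimators. \emph{Statistics} 21, 169--184.

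\bibitem{Vil} C.~Villani (2009). \emph{Optimal Transport: Old and New}. Springer.

\bibitem{VPD} M.~Vono, D.~Paulin and A.~Doucet (2022). Efficient MCMC sampling with dimension-free convergence rate using ADMM-type splitting. \emph{J. Mach. Learn. Res.} 23.

\end{thebibliography}
\end{document}
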